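# Minimum Volume Enclosing Ellipsoids of Tall Dense Point Sets in Nearly Linear Time at Moderate Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a set of $n$ points that affinely span $\mathbb R^d$, and let $0<\epsilon\le1$. We give a randomized algorithm that, with probability at least $1-1/n$, finds an ellipsoid $E\supseteq S$ and a set $X\subseteq S$ of $O(d/\epsilon)$ points such that the volume of $E$ is at most $(1+\epsilon)^d$ times that of the smallest ellipsoid containing $X$. It uses
$$O\big(nd\log^Cn+(n+d^\omega)(\epsilon^{-1}\log n)^C\big)$$
operations in the real number model, where $C$ is an absolute constant and $\omega$ is an exponent of matrix multiplication. The term in $nd$ does not depend on $\epsilon$, whereas in the best previous bound it is proportional to $1/\epsilon$. The time is nearly linear in the size of a dense input whenever $\epsilon^{-C}\le\min\{d,n/d^{\omega-1}\}$. The same bound holds for approximate John ellipsoids of symmetric polytopes. For $n\ge d^\omega$, this answers the dense case of a question of Woodruff and Yasuda.

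## 1 Introduction

Given $S=\{p_1,\dots,p_n\}\subseteq\mathbb R^d$, we want to approximate the ellipsoid of least volume that contains $S$, written $\mathrm{MVEE}(S)$. This is a basic task in optimal design, statistics and convex optimization [22]. By John's theorem [13], the ellipsoid also rounds $\operatorname{conv}(S)$ to within a factor $d$.

An ellipsoid $E\supseteq S$ is a *$(1+\epsilon)$-approximation* if $\operatorname{vol}E\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(S)$. Kumar and Yıldırım [16] compute one in $O(nd^2\alpha+\alpha^{4.5}\log(\alpha/\epsilon))$ operations, where $\alpha=O(d\log d+d/\epsilon)$ is the size of their core set. Their aim is the regime $n\gg d$ with moderate $\epsilon$, where the term that multiplies $n$ decides the cost.

That term has since been reduced several times. Variants of Khachiyan's first-order method [14] need $O(nd^2(\log d+1/\epsilon))$ operations [17, 22]. Cohen, Cousins, Lee and Yang [7] showed that $O(\epsilon^{-1}\log(n/d))$ leverage score computations suffice, and faster implementations of their iteration followed [4]. For tall dense inputs, the best bound we know is due to Woodruff and Yasuda [25]:
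$$O(\epsilon^{-1}nd)\big(\log(n/d)+\operatorname{polylog}(\epsilon^{-1}\log n)\big)+n\operatorname{poly}(\epsilon^{-1}\log n)+O(n^{0.1}d^{\omega+1}\epsilon^{-3}\log^2n).$$
After their Question 3.2, they ask whether $\tilde O(nd)+\tilde O(n)\operatorname{poly}(1/\epsilon)$ is possible. Li et al. [18] recently obtained a much better dependence on $\epsilon$ for nondegenerate instances, but only after a setup phase whose length depends on the conditioning of the input.

We remove $\epsilon$ from the term in $nd$, for every input. Theorem 3.2 gives a $(1+\epsilon)$-approximation, with probability at least $1-1/n$, in
$$O\big(nd\log^Cn+(n+d^\omega)(\epsilon^{-1}\log n)^C\big)\tag{1}$$
operations. Theorem 3.3 gives the same bound for the rounding guarantee used in [7, 25]. The gain over [25] is for tall dense inputs with $1/\epsilon$ above a power of $\log n$ and below a small power of $d$. There, (1) is optimal up to logarithmic factors, since the input must be read.

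The algorithm also returns a set $X\subseteq S$ of $O(d/\epsilon)$ points with $\operatorname{vol}E\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(X)$. This is a *core set* in the volume sense of [2, 17], and its size matches that of [2]. We do not claim the stronger property $S\subseteq(1+\epsilon)\mathrm{MVEE}(X)$ used in [16].

The method follows a central path in $\operatorname{poly}(\epsilon^{-1}\log n)$ steps. Each step needs only rough estimates of the $n$ slacks. Along the whole path an average slack changes appreciably only polylogarithmically often, so it suffices to find the slacks that have changed. This plan, including the use of heavy hitters on dyadic time intervals, comes from the linear programming algorithm of van den Brand, Lee, Sidford and Song [3]. Here a slack is quadratic in the point, so their sketch would hold a $d\times d$ matrix in each bucket. We store two vectors per bucket instead. This creates cross terms between different points, and the main observation is that, after preconditioning, their mean square is smaller by a factor of about $d$.

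The sketch combines CountSketch [5] with product signs as in [11]. The trust-region steps resemble those of [8], and the initialization is a reweighting scheme in the style of Clarkson [6]. The use of rectangular matrix multiplication to evaluate quadratic forms is taken from [25].

Section 2 sets up the optimization problem and lists the tools we cite. Section 3 presents and analyzes the algorithm. Section 4 discusses its limits, and the Appendix supplies two subroutines.

## 2 Formulation as a Convex Program

**Assumption 2.1** The affine hull of $S$ is $\mathbb R^d$.

Put $D=d+1$ and $q_i=(p_i,1)\in\mathbb R^D$. Apart from Lemma 2.1 and Theorem 3.2, everything below applies to any $n\ge2$ vectors $q_i$ that span $\mathbb R^D$. We identify subsets of points with sets of indices. For a spanning subset $X$, let
$$v(X)=\min\{-\log\det Q:\ Q\succ0,\ q_i^TQq_i\le1\ \text{ for } i\in X\}.$$
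We call $Q\succ0$ *feasible* if it satisfies all $n$ constraints. For weights $w\ge0$, write
$$|w|=\sum_iw_i,\qquad M(w)=\sum_iw_iq_iq_i^T,\qquad \ell_i(w)=q_i^TM(w)^{-1}q_i .$$
Then $\sum_iw_i\ell_i(w)=D$ and $w_i\ell_i(w)\le1$, and $\ell_i$ cannot increase when weights increase. If $w$ is supported on $X$ and $|w|=D$, then $\operatorname{tr}(QM(w))\le D$ for each $Q$ in the definition of $v(X)$. The arithmetic-geometric mean inequality gives
$$\log\det M(w)\le v(X).\tag{2}$$

The following is the standard lifting reduction [22].

**Lemma 2.1** *Let $Q$ be feasible, with $-\log\det Q\le v(X)+\delta D$. Then $E=\{x:(x,1)^TQ(x,1)\le1\}$ contains $S$, and $\operatorname{vol}E\le e^{\delta d}\operatorname{vol}\mathrm{MVEE}(X)$.*

**Proof.** Write $(x,1)^TQ(x,1)=(x-c)^TA(x-c)+t$. Then $0<t<1$ and $\det Q=t\det A$. If $B$ is the volume of the unit ball,
$$\operatorname{vol}E=B\sqrt{t(1-t)^d/\det Q}.$$
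The factor $t(1-t)^d$ is largest at $t=1/D$, and every ellipsoid has a representation with this value of $t$. Hence $\operatorname{vol}\mathrm{MVEE}(X)=B\sqrt{d^d/D^D}\,e^{v(X)/2}$. The ratio of the two volumes is at most $e^{\delta D/2}\le e^{\delta d}$. ∎

We count arithmetic operations, comparisons, square roots and uniform random draws. Fix $\omega>2$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Inverses, determinants and Cholesky factors have the same cost. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$.

For an accuracy parameter $0<\gamma\le1/20$, set
$$L=\lceil4\log_2(n/\gamma)\rceil\ge22,\qquad\Lambda=L/\gamma .$$
A computation is *within budget* if it takes
$$nD\,L^{O(1)}+(n+D^\omega)\Lambda^{O(1)}\tag{3}$$
operations. In the first term, $L$ may be replaced by $\log n$: either $1/\gamma\le D\le n$, or $nD\le n\Lambda$.

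"With high probability" means with failure probability at most $2^{-cL}$, where the constant $c$ can be made as large as needed. This permits a union bound over the $n^2\Lambda^{O(1)}$ events that occur below.

We use four known facts. In them, $\zeta\in(0,1]$ satisfies $1/\zeta\le\Lambda^{O(1)}$.

**(F1)** For some constant $a>0$, an $m\times m$ matrix can be multiplied by an $m\times m^a$ matrix in $m^2\log^{O(1)}m$ operations ([9]; see [25, Theorem 1.4]). Cutting into blocks of side about $r^{1/a}$, an $r\times D$ matrix with $r\ge2$ can therefore be applied to $m$ vectors in $mD\log^{O(1)}r+(m+D)r^{O(1)}$ operations.

**(F2)** Let $\Gamma$ have $r=O(L/\zeta^2)$ rows and independent random entries $\pm r^{-1/2}$. With high probability it preserves all inner products among $n$ given vectors of norm at most one, to within an additive $\zeta$ [1].

**(F3)** Given $w$ with $M(w)\succ0$, one can compute within budget, with high probability, a matrix $\tilde M$ and numbers $\tilde\ell_i$ such that
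$$M(w)\preceq\tilde M\preceq(1+\zeta)M(w),\qquad \ell_i(w)\le\tilde\ell_i\le(1+\zeta)\ell_i(w).$$
The matrix comes from a subsampled randomized Hadamard transform [23]. The numbers then come from (F1) and (F2), as in [25].

**(F4)** With high probability, the mean of $N$ independent copies of a random matrix of Frobenius norm at most $W$ is within $O(W\sqrt{L/N})$ of its expectation in that norm [19]. Next, suppose that $\ell_i(w)\le2$ for all $i$. Draw $N=O(|w|L/\zeta^2)$ indices independently from $w/|w|$, and give each draw weight $|w|/N$. With high probability, the resulting weights $w'$ satisfy $M(w')\succeq(1-\zeta)M(w)$ [24].

## 3 An Approximation Algorithm and Its Core Set

The algorithm works with vectors $a_i=Rq_i$, for a preconditioner $R$ found in Section 3.1. We never form all the $a_i$. The change of coordinates shifts $v(X)$, $\log\det M(w)$ and $-\log\det Q$ by the same constant, so we state the intermediate results in the new coordinates.

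Let $s_i(Q)=1-a_i^TQa_i$ be the $i$th *slack*, and let
$$\kappa=8\Lambda,\qquad \mathcal K=\{Q:\gamma I\preceq Q\preceq\kappa I\}.$$
For $Q\in\mathcal K$ with positive slacks, define the convex functions
$$\Psi(Q)=\frac1D\Big(-\log\det Q+\sum_i\big(\gamma/s_i(Q)\big)^L\Big),\qquad b(Q)=-\frac1n\sum_i\log s_i(Q),\qquad F_\tau=\tau\Psi+b .$$
The penalty in $\Psi$ keeps every slack away from zero. The barrier $b$ makes the average slack move slowly as $\tau$ grows. Each $F_\tau$ attains its minimum, because its sublevel sets are compact.

The remaining parameters are
$$\eta=\Lambda^{-8},\qquad g=\eta^2,\qquad h=g/20,\qquad\tau_t=(1+h)^tg/L .$$
Let $T$ be the first index with $\tau_T\ge\gamma^{-2}$. Then $\tau_T\le2\gamma^{-2}$ and $Th=O(\log\Lambda)$.

Call $Q$ *$\tau$-central* if $F_\tau(Q)\le\min F_\tau+g$. The *trust region* at $Q$ is $\mathcal T(Q)=Q+\eta(\mathcal K-Q)$. A positive vector $\hat s$ is a *valid estimate* at $Q$ if $|\log(\hat s_i/s_i(Q))|\le1/L$ for every $i$.

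---

**Algorithm 1** Returns a feasible matrix and sparse weights that certify it

**Require:** $q_1,\dots,q_n$ spanning $\mathbb R^D$, and $\gamma\in(0,1/20]$

1. Compute $R$ and $X_0$ (Lemma 3.1), and set $Q_0\leftarrow\gamma I$.
2. **for** $t=0,\dots,T-1$ **do**
3. &emsp;Obtain a valid estimate $\hat s(t)$ at $Q_t$ (Lemma 3.5).
4. &emsp;Find $Q_{t+1}$ that minimizes $F_{\tau_{t+1}}$ over $\mathcal T(Q_t)$ to within $\eta^3/2$ (Lemma 3.4).
5. **end for**
6. Obtain $\hat s(T)$, sample the gradient of $F_{\tau_T}$ at $Q_T$, and let $X_1$ be $X_0$ together with the sampled indices.
7. Compute sparse weights $w$ on $X_1$ (Lemma 5.2).
8. Return $R^TQ_TR$ and $w$.

---

Section 3.2 shows that the iterates stay central. Section 3.3 shows that all executions of line 3 together are within budget. Section 3.4 certifies the output.

### 3.1 Initialization

**Lemma 3.1** *Within budget and with high probability, we can find an invertible $R$ and a spanning set $X_0$ of $O(DL^2)$ indices such that:*

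*(a) $|a_i|\le1$ for every $i$;*

*(b) $\frac1n\sum_ia_ia_i^T\preceq\frac1DI$;*

*(c) every $Q\succ0$ with $a_i^TQa_i\le1$ for $i\in X_0$ has $\operatorname{tr}Q\le8LD$.*

**Proof.** Start with $w_i=D/n$ and perform $\lceil\log_2n\rceil+1$ rounds. In each round, use (F3) with $\zeta=1$ and double every $w_i$ for which $\tilde\ell_i>2$.

A doubled index has $\ell_i>1$, so a round adds at most $\sum_iw_i\ell_i=D$ to $|w|$. An index with $w_i\ge1$ has $\ell_i\le1$ and is not doubled. Thus each index is left alone in some round, and $\ell_i\le2$ from that round on. At the end, $|w|\le LD$ and $\ell_i(w)\le2$ for all $i$.

Compute $\tilde M$ with $M(w)\preceq\tilde M\preceq2M(w)$, and choose $R$ with $R^TR=(2\tilde M)^{-1}$. Then (a) holds, and
$$\tfrac14I\preceq\sum_iw_ia_ia_i^T\preceq\tfrac12I .$$
Since $w_i\ge D/n$, this gives (b).

Let $X_0$ be the support of the sample $w'$ from (F4) with $\zeta=1/2$. Then $\sum_iw'_ia_ia_i^T\succeq I/8$. For $Q$ as in (c), $\operatorname{tr}Q\le8\sum_iw_i'a_i^TQa_i\le8LD$. ∎

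### 3.2 Path Updates

The gradient of $F_\tau$ is
$$\nabla F_\tau(Q)=-\frac\tau DQ^{-1}+\sum_i\phi_\tau(s_i(Q))\,a_ia_i^T,\qquad \phi_\tau(s)=\frac{\tau L}{Ds}\Big(\frac\gamma s\Big)^L+\frac1{ns}.$$
Note that
$$|\phi_\tau'(s)|\le(L+1)\phi_\tau(s)/s.\tag{4}$$

**Lemma 3.2** *The matrix $Q_0$ is $\tau_0$-central. If $\tau,\tau'\in[\tau_0,2\gamma^{-2}]$ and $Q$ is $\tau$-central, then:*

*(a) $s_i(Q)\ge\gamma/2$ for all $i$, and $\sum_i\phi_{\tau'}(s_i(Q))\le\Lambda^3$;*

*(b) $|\log(s_i(Y)/s_i(Q))|\le1/(4L)$ for all $i$ and all $Y\in\mathcal T(Q)$;*

*(c) for $Y,Z\in\mathcal T(Q)$ and $0\le\alpha\le1$,*
$$F_{\tau'}(Y+\alpha(Z-Y))\le F_{\tau'}(Y)+\alpha\langle\nabla F_{\tau'}(Y),Z-Y\rangle+\alpha^2\eta/2 .$$

**Proof.** Since $Q_0$ is the least element of $\mathcal K$, it minimizes $b$. Its slacks are at least $1-\gamma\ge2\gamma$, so its penalty is at most $n2^{-L}\le1$. Therefore
$$\Psi(Q_0)+\log\kappa\le1+\log(\kappa/\gamma)\le L .$$
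Everywhere $\Psi\ge-\log\kappa$, so $F_{\tau_0}(Q_0)-\min F_{\tau_0}\le\tau_0L=g$.

(a) Comparing $Q$ with $Q_0$ gives $\Psi(Q)\le\Psi(Q_0)+g/\tau\le\Psi(Q_0)+L$. Hence
$$\sum_i(\gamma/s_i(Q))^L\le2LD\le2^L .$$
So $s_i(Q)\ge\gamma/2$, and $\sum_i\phi_{\tau'}(s_i(Q))\le(2/\gamma)(2\tau'L^2+1)\le\Lambda^3$.

(b) Two points of $\mathcal T(Q)$ differ by at most $\eta\kappa=8\Lambda^{-7}$ in operator norm. Since $|a_i|\le1$, their slacks differ by at most this amount. Now use (a).

(c) By (a), (b) and (4), on $\mathcal T(Q)$ we have $s_i\ge\gamma/3$ and $\sum_i\phi_{\tau'}(s_i)\le2\Lambda^3$. The second derivative of $F_{\tau'}$ in a direction $H$ is thus at most
$$\Big(\tau'\gamma^{-2}+\frac{3(L+1)}\gamma\cdot2\Lambda^3\Big)\|H\|^2\le8\Lambda^4\|H\|^2 .$$
For $H=Z-Y$, this is at most $512\Lambda^6\eta^2\le\eta$. ∎

The next lemma bounds the average movement of the slacks. It involves no power of $1/\gamma$, which is what keeps the accuracy out of the leading term.

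**Lemma 3.3** *Let $Q$ be $\tau$-central and let $Q'$ be $\tau'$-central. Put $\theta=|\log(\tau/\tau')|$ and $x_i=\log(s_i(Q')/s_i(Q))$. Then*
$$\frac1n\sum_i\min\{x_i^2,1\}\le24g+9\theta^2 .$$
*If $\theta\le1/3$, the same bound holds with $\min\{x_i^2,|x_i|\}$ in place of $\min\{x_i^2,1\}$.*

**Proof.** For $\theta>1/3$ the bound is trivial, so let $\theta\le1/3$. Put $\mu=1/\tau$, $\mu'=1/\tau'$ and $\bar Q=(Q+Q')/2$. Centrality gives
$$\Psi(Q)+\mu b(Q)\le\Psi(\bar Q)+\mu b(\bar Q)+\mu g,$$
and likewise for $Q'$ and $\mu'$. Add these two inequalities and use the convexity of $\Psi$ to get
$$\mu\big(b(Q)-b(\bar Q)\big)+\mu'\big(b(Q')-b(\bar Q)\big)\le(\mu+\mu')g .$$

Let $y_i=x_i/2$. Then $s_i(\bar Q)/s_i(Q)=e^{y_i}\cosh y_i$ and $s_i(\bar Q)/s_i(Q')=e^{-y_i}\cosh y_i$. Consequently
$$\frac1n\sum_i\log\cosh y_i\le g+\frac\vartheta n\sum_i|y_i|,\qquad\text{where }\ \vartheta=\frac{|\mu-\mu'|}{\mu+\mu'}\le\frac\theta2\le\frac16 .$$
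Write $\psi(y)=\min\{y^2,|y|\}$. For all real $y$,
$$\log\cosh y\ge\psi(y)/3,\qquad \vartheta|y|\le\psi(y)/6+3\vartheta^2/2 .$$
Hence $\frac1n\sum_i\psi(y_i)\le6g+9\vartheta^2$. Finally, $\psi(x_i)\le4\psi(y_i)$. ∎

**Lemma 3.4** *Let $Q$ be $\tau$-central, with $\tau,\tau'\in[\tau_0,2\gamma^{-2}]$, and let $\hat s$ be a valid estimate at $Q$. With high probability, $F_{\tau'}$ can be minimized over $\mathcal T(Q)$ to within $\eta^3/2$ in $(n+D^\omega)\Lambda^{O(1)}$ operations.*

**Proof.** Let $\pi$ be the probability vector proportional to $(\phi_{\tau'}(\hat s_i))_i$. To *sample the gradient* at $Y\in\mathcal T(Q)$, draw fresh independent indices $i_1,\dots,i_N$ from $\pi$ and form
$$\hat G=-\frac{\tau'}DY^{-1}+\frac1N\sum_{k=1}^N\frac{\phi_{\tau'}(s_{i_k}(Y))}{\pi_{i_k}}\,a_{i_k}a_{i_k}^T .\tag{5}$$
This estimate is unbiased. By (4) and Lemma 3.2(a,b), the coefficients $\phi_{\tau'}(s_i(Y))/\pi_i$ are $O(\Lambda^3)$. The Frobenius diameter of $\mathcal K$ is at most $\kappa\sqrt D$. So by (F4), some $N=D\Lambda^{O(1)}$ gives, with high probability,
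$$|\langle\hat G-\nabla F_{\tau'}(Y),V-V'\rangle|\le\eta^3/8\quad\text{for all }V,V'\in\mathcal K.\tag{6}$$
Only the sampled $a_i$ and their slacks are computed. After $O(n\Lambda)$ operations to tabulate $\pi$, forming $\hat G$ costs $D^\omega\Lambda^{O(1)}$.

Now run the Frank–Wolfe method with inexact directions [12], starting from $Y_0=Q$. At step $k$, sample the gradient at $Y_k$. By Lemma 5.1, find $Z_k\in\mathcal T(Q)$ that minimizes $\langle\hat G,\cdot\rangle$ to within $\eta^3/8$. Set
$$Y_{k+1}=Y_k+\alpha_k(Z_k-Y_k),\qquad \alpha_k=2/(k+2).$$
Let $e_k=F_{\tau'}(Y_k)-\min_{\mathcal T(Q)}F_{\tau'}$. Convexity, (6) and Lemma 3.2(c) give
$$e_{k+1}\le(1-\alpha_k)e_k+\alpha_k\eta^3/4+\alpha_k^2\eta/2 .$$
By induction, $e_k\le\eta^3/4+2\eta/(k+2)$ for $k\ge1$. Thus $\lceil8/\eta^2\rceil$ steps suffice. ∎

**Corollary 3.1** *If $Q_t$ is $\tau_t$-central and line 4 succeeds, then $Q_{t+1}$ is $\tau_{t+1}$-central.*

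**Proof.** Let $Q'$ minimize $F_{\tau_{t+1}}$, and apply Lemma 3.3 to $Q_t$ and $Q'$, with $\theta\le h$. It gives $\frac1n\sum_i\psi(x_i)\le25\eta^2$. Treating $|x_i|\le1$ and $|x_i|>1$ separately,
$$|b(Q')-b(Q_t)|\le\frac1n\sum_i|x_i|\le5\eta+25\eta^2\le6\eta .$$
Since $F_{\tau_{t+1}}=(1+h)F_{\tau_t}-hb$, we obtain
$$F_{\tau_{t+1}}(Q_t)-F_{\tau_{t+1}}(Q')\le(1+h)g+6h\eta\le(1+\eta/2)g .$$
The trust region contains $(1-\eta)Q_t+\eta Q'$. By convexity, the gap at $Q_{t+1}$ is at most $(1-\eta)(1+\eta/2)g+\eta g/2\le g$. ∎

### 3.3 Slack Updates

**Lemma 3.5** *Algorithm 1 can be implemented so that, with high probability, every $Q_t$ is $\tau_t$-central, every $\hat s(t)$ is valid, and the total cost of producing $\hat s(0),\dots,\hat s(T)$ is within budget.*

**Proof.** Put $J=\lfloor\log_2T\rfloor+1$ and $\xi=1/(8LJ)$. Thus $1/\xi=L^{O(1)}$. Choose $\zeta=\Lambda^{-O(1)}$ and an absolute constant $C_0$ so that, whenever $D\ge\Lambda^{C_0}$,
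$$\chi:=\frac{16}{\gamma^2}\Big(\frac{2\kappa^2}D+8\zeta^2\Big)\le\frac{\xi^2g^2}{270}.\tag{7}$$
This also implies $128\zeta^2/\gamma^2\le g$ and $\zeta\le\gamma/(8L)$.

If $D<\Lambda^{C_0}$, compute all slacks exactly. This costs $O(TnD^2)=n\Lambda^{O(1)}$, and Corollary 3.1 gives centrality. Assume from now on that $D\ge\Lambda^{C_0}$.

We first define an ideal run of the algorithm, ignoring cost. We then reproduce that run quickly.

*The ideal run.* Once $Q_t$ is known, factor it as $C_t^TC_t$. Draw a fresh matrix $\Gamma_t$ as in (F2), with $r=O(L/\zeta^2)$ rows, and put $B_t=\Gamma_tC_t$. With high probability,
$$|a_k^T(B_t^TB_t-Q_t)a_l|\le\zeta\quad\text{for all }k,l.\tag{8}$$
Let $\tilde s_i(t)=1-|B_ta_i|^2$ and $\hat s(0)=\tilde s(0)$. For $t\ge1$ and each $j\ge0$ with $2^j\mid t$, define
$$z_i^{t,j}=\frac{\tilde s_i(t)-\tilde s_i(t-2^j)}{\hat s_i(t-1)} .$$
If $|z_i^{t,j}|\ge\xi$ for some such $j$, *refresh* the index $i$ by setting $\hat s_i(t)=\tilde s_i(t)$. Otherwise keep $\hat s_i(t)=\hat s_i(t-1)$.

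Let $u\le t$ be the last time at which $i$ was refreshed, with $u=0$ if there is none. The interval $[u,t]$ splits into at most $2J$ dyadic intervals. Over each of them, $\tilde s_i$ changes by less than $\xi\hat s_i(t)$. Therefore
$$|\tilde s_i(t)-\hat s_i(t)|\le\hat s_i(t)/(4L).$$
If $Q_t$ is central, (8) and Lemma 3.2(a) also give $|\tilde s_i(t)-s_i(Q_t)|\le s_i(Q_t)/(4L)$, so $\hat s(t)$ is valid. Induction with Lemma 3.4 and Corollary 3.1 shows that, with high probability, all iterates of the ideal run are central and all its estimates are valid. Fix such a run.

*Few slacks move.* Fix $(t,j)$, and write $t'=t-2^j$, $z_i=z_i^{t,j}$ and $\hat s_i=\hat s_i(t-1)$. Validity and Lemma 3.2 give $\hat s_i\ge s_i(Q_t)/2\ge\gamma/4$. With $x_i=\log(s_i(Q_{t'})/s_i(Q_t))$, it follows that
$$|z_i|\le2|1-e^{x_i}|+8\zeta/\gamma .$$
Hence $\min\{z_i^2,1\}\le32\min\{x_i^2,1\}+g$. Lemma 3.3, with $\theta\le2^jh$, yields
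$$\frac1n\sum_i\min\{z_i^2,1\}\le\nu_j:=800\,(g+4^jh^2).\tag{9}$$

*Cross terms are small.* Put $\Delta=B_{t'}^TB_{t'}-B_t^TB_t$ and $z_{kl}=a_k^T\Delta a_l/\hat s_k$, so that $z_{kk}=z_k$. By Lemma 3.1(a,b), for every $k$,
$$\frac1n\sum_l\big(a_k^T(Q_{t'}-Q_t)a_l\big)^2\le\frac{|(Q_{t'}-Q_t)a_k|^2}D\le\frac{\kappa^2}D .$$
Together with (8), $\hat s_i\ge\gamma/4$ and the symmetry of $\Delta$, this gives
$$\frac1n\sum_lz_{kl}^2\le\chi,\qquad\frac1n\sum_lz_{lk}^2\le\chi\qquad\text{for every }k.\tag{10}$$

*The sketch.* For each level $0\le j<J$, let $m_j=\lceil100n\nu_j/\xi^2\rceil$. A sketch at level $j$ uses a uniformly random map $H:\{1,\dots,n\}\to\{1,\dots,m_j\}$ and independent random signs $\sigma_i,\sigma_i'$. For each bucket $c$, it stores the two vectors
$$U_c=\sum_{H(k)=c}\sigma_kq_k/\hat s_k,\qquad V_c=\sum_{H(l)=c}\sigma_l'q_l ,$$
for the current estimates $\hat s$. Its estimate of $z_i$, with $c=H(i)$, is
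$$\sigma_i\sigma_i'\,(RU_c)^T\Delta(RV_c)=z_i+\sum_{(k,l)}\sigma_i\sigma_i'\sigma_k\sigma_l'\,z_{kl}.$$
The sum is over pairs $(k,l)\ne(i,i)$ with $H(k)=H(l)=c$.

The products $\sigma_k\sigma_l'$ are orthonormal random variables. Given $H$, the error therefore has second moment $\sum z_{kl}^2$, summed over the same pairs. By Chebyshev's inequality, the probability that its absolute value reaches $\xi/3$ is at most
$$\mathbb E\min\Big\{1,\frac9{\xi^2}\sum z_{kl}^2\Big\}\le\frac9{\xi^2}\,\mathbb E\sum\min\{z_{kl}^2,1\}.$$
Let $K=n/m_j\le1/g$. The pairs contribute to the last expectation as follows.

- Pairs with $k=l$ contribute at most $K\nu_j$, by (9).
- Pairs in which exactly one index is $i$ contribute at most $2K\chi$, by (10).
- All other pairs contribute at most $K^2\chi$, by (10).

By the choice of $m_j$ and by (7), the probability is at most
$$\frac9{\xi^2}\Big(\frac{\xi^2}{100}+\frac{3\chi}{g^2}\Big)\le0.19 .$$

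Keep $O(L)$ independent sketches at each level, and let $\hat z_i$ be the median of their estimates. With high probability, $|\hat z_i-z_i|<\xi/3$ for all $i$ and all $(t,j)$. Reusing the sketches over time is legitimate here, because the ideal run does not depend on their randomness.

*The actual run.* At $(t,j)$, call $i$ a *candidate* if $|\hat z_i|\ge2\xi/3$. For each candidate, compute $\tilde s_i(t)$, $\tilde s_i(t')$ and $z_i$ exactly. After treating all levels for time $t$, apply the refresh rule and update the vectors $U_c$.

Every index with $|z_i|\ge\xi$ is a candidate. By induction on $t$, the actual run therefore coincides with the ideal run. Every candidate has $|z_i|\ge\xi/3$, so by (9) there are at most $9n\nu_j/\xi^2\le m_j$ candidates.

*Cost.* Level $j$ is used at most $T/2^j$ times. Since $Tg=20Th=O(\log\Lambda)$,
$$\sum_{(t,j)}m_j=O\big(n\xi^{-2}(Tg+T^2h^2)+T\big)=nL^{O(1)}+O(T).\tag{11}$$

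Computing $\hat s(0)$ is within budget by (F1). Building all sketches takes $nDL^{O(1)}$ operations. Forming $B_tR$ takes $D^\omega\Lambda^{O(1)}$ for each $t$.

At $(t,j)$, we apply $B_tR$ and $B_{t'}R$ to the $O(Lm_j)$ stored vectors and to at most $m_j$ candidate vectors $q_i$. By (F1), this costs
$$m_jDL^{O(1)}+(m_j+D)\Lambda^{O(1)}.$$
The inner products and medians cost a further $n\Lambda^{O(1)}$. Each refresh changes one vector in each of $O(LJ)$ sketches, at cost $DL^{O(1)}$. Summing over the at most $2T$ pairs $(t,j)$ and using (11) gives (3). ∎

### 3.4 Core Set Size and Analysis of Algorithm 1

**Lemma 3.6** *With high probability, $|X_1|\le D\Lambda^{O(1)}$ and $-\log\det Q_T\le v(X_1)+6\gamma D$.*

**Proof.** The size bound follows from Lemmas 3.1 and 3.4. Write $Q=Q_T$, $\tau=\tau_T$ and $s_i=s_i(Q)$. For every $V\in\mathcal K$, centrality and Lemma 3.2(c) give
$$-g\le F_\tau(Q+\eta(V-Q))-F_\tau(Q)\le\eta\langle\nabla F_\tau(Q),V-Q\rangle+\eta/2 .$$
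By (6), the gradient sample $\hat G$ of line 6 therefore satisfies
$$\langle\hat G,V-Q\rangle\ge-1\quad\text{for all }V\in\mathcal K.\tag{12}$$

Let $e_i=\max\{s_i-2\gamma,0\}$. Then
$$\sum_i\phi_\tau(s_i)e_i\le\tau Ln2^{-L}+1\le2 .$$
The numbers $\phi_\tau(s_i)e_i/\pi_i$ are $O(\Lambda^3)$. So, with high probability, their mean over the sample is at most $3$.

Let $Q^*$ attain $v(X_1)$. Lemma 3.1(c) gives $\operatorname{tr}Q^*\le\gamma\kappa D$. Obtain $Q^\flat$ from $Q^*$ by lowering every eigenvalue above $\kappa$ to $\kappa$, and set
$$V=(1-3\gamma)Q^\flat+\gamma I\in\mathcal K .$$
Then $s_i(V)\ge2\gamma$ for $i\in X_1$. Using $\log x\le x$ on the lowered eigenvalues,
$$-\log\det V\le v(X_1)+\operatorname{tr}Q^*/\kappa-D\log(1-3\gamma)\le v(X_1)+5\gamma D .$$

For each sampled index, $a_i^T(V-Q)a_i=s_i-s_i(V)\le e_i$. Substituting (5) into (12) gives $\frac\tau D\langle Q^{-1},V-Q\rangle\le4$. By concavity of $\log\det$,
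$$-\log\det Q\le-\log\det V+\langle Q^{-1},V-Q\rangle\le v(X_1)+5\gamma D+4\gamma^2D ,$$
which proves the claim. ∎

We now return to the original coordinates.

**Theorem 3.1** *Let $n\ge2$ vectors $q_i$ span $\mathbb R^D$, and let $0<\gamma\le1/20$. Algorithm 1 runs within the bound (3). With high probability, it returns a feasible $Q$ and weights $w\ge0$, with $|w|=D$ and at most $\lceil D/\gamma\rceil$ nonzero entries, such that*
$$-\log\det Q\le\log\det M(w)+9\gamma D .$$

**Proof.** By Lemma 3.5, $Q_T$ is central, so its slacks are positive and $Q=R^TQ_TR$ is feasible. Lemmas 3.6 and 5.2 give the inequality and the size of the support.

The cost follows from Lemmas 3.1, 3.4, 3.5 and 5.2, since $T=\Lambda^{O(1)}$. If a random step fails and the allotted number of operations is exceeded, we stop the algorithm. ∎

**Theorem 3.2** *There is an absolute constant $C$ with the following property. Given $n$ points $S$ that affinely span $\mathbb R^d$ and $0<\epsilon\le1$, a randomized algorithm uses*
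$$O\big(nd\log^Cn+(n+d^\omega)(\epsilon^{-1}\log n)^C\big)$$
*operations and, with probability at least $1-1/n$, returns an ellipsoid $E\supseteq S$ and a set $X\subseteq S$ such that $|X|\le\lceil20(d+1)/\epsilon\rceil$ and*
$$\operatorname{vol}E\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(X)\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(S).$$

**Proof.** Apply Theorem 3.1 to the lifted points with $\gamma=\epsilon/20$, and let $X$ be the support of $w$. By (2), Lemma 2.1 applies with $\delta=9\gamma$. Finally, $e^{9\epsilon/20}\le1+\epsilon$. ∎

The algorithms of [7, 25] bound each $\ell_i(w)$, which is a stronger guarantee than a volume bound. It can be obtained at the same cost.

**Theorem 3.3** *Let $n\ge2$ vectors $q_i$ span $\mathbb R^D$, and let $0<\epsilon\le1$. Within the bound (1), with $D$ in place of $d$, and with probability at least $1-1/n$, we can compute weights $w\ge0$ and the matrix $M(w)$ such that $|w|=D$ and $\ell_i(w)\le1+\epsilon$ for all $i$. Consequently, the polytope $P=\{x:|q_i^Tx|\le1\text{ for all }i\}$ and the ellipsoid $E=\{x:x^TM(w)x\le1\}$ satisfy*
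$$(1+\epsilon)^{-1/2}E\subseteq P\subseteq\sqrt D\,E .$$

**Proof.** Put $\zeta=\epsilon/20$ and $J=\lceil\log_2(n/\zeta)\rceil+1$. Apply Theorem 3.1 with $\gamma=\zeta^4/(9J)$ to get $Q$ and weights $w^0$. For the analysis, change coordinates so that $Q=I$. Then $|q_i|\le1$ and $\operatorname{tr}M(w^0)\le D$, so the eigenvalues $\lambda$ of $M(w^0)$ satisfy
$$\sum_\lambda(\lambda-1-\log\lambda)\le9\gamma D .$$
Each eigenvalue below $1-\zeta$ contributes at least $\zeta^2/2$. There are therefore at most $m=2\zeta^2D/J$ of them.

Start with extra weights $u_i=\zeta D/n$ and perform $J$ rounds. In each round, estimate $\ell_i(w^0+u)$ by (F3), and double every $u_i$ for which $\tilde\ell_i>(1+\zeta)(1+4\zeta)$. As in Lemma 3.1, each index is left alone in some round. At the end, $\ell_i(w^0+u)\le(1+\zeta)(1+4\zeta)$ for all $i$.

To bound the added weight, consider one round and put $M=M(w^0+u)$. Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue below $1-\zeta$. Since $M\succeq M(w^0)$, the rank of $\Pi$ is at most $m$. Every doubled index satisfies
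$$q_i^T\Pi M^{-1}q_i\ge1+4\zeta-(1-\zeta)^{-1}\ge2\zeta ,$$
while $\sum_iu_iq_i^T\Pi M^{-1}q_i\le\operatorname{tr}\Pi\le m$. So a round adds at most $m/(2\zeta)=\zeta D/J$ to $|u|$. At the end, $|w^0+u|\le(1+2\zeta)D$.

Sample from $w^0+u$ as in (F4), and rescale the sample to total weight $D$. The resulting $w$ has $D\Lambda^{O(1)}$ nonzero entries, so $M(w)$ can be formed within budget. Moreover,
$$\ell_i(w)\le\frac{(1+\zeta)(1+4\zeta)(1+2\zeta)}{1-\zeta}\le e^{9\zeta}\le1+\epsilon .$$
The first inclusion follows from $(q_i^Tx)^2\le\ell_i(w)\,x^TM(w)x$. The second follows from $x^TM(w)x\le|w|$ for $x\in P$. ∎

## 4 Discussion

For tall dense inputs and $\epsilon\ge d^{-c}$, with $c>0$ a small absolute constant, a $(1+\epsilon)$-approximation of the minimum volume enclosing ellipsoid costs only a polylogarithmic factor more than reading the points. The algorithm takes many steps, but each point enters only polylogarithmically many vector operations on average.

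The result is theoretical. We have not optimized $C$, which is large, and we rely on Coppersmith's algorithm and on exact real arithmetic. The algorithm is Monte Carlo, so containment of $S$ also holds only with the stated probability.

Three questions remain open. The first is the other half of the question in [25], namely whether $nd$ can be replaced by the number of nonzero coordinates. Both (F1) and our bucket sums are dense. The second is whether a nearly linear leading term is possible for very small $\epsilon$, where condition (7) fails. The third is whether a small core set with $S\subseteq(1+\epsilon)\mathrm{MVEE}(X)$, as in [16], can be found equally fast.

## 5 Appendix

The first lemma solves the linear subproblems in Lemma 3.4 without an eigendecomposition. It is stated for $\mathcal K$, and it applies to $\mathcal T(Q)$ by translation and scaling.

**Lemma 5.1** *Let $G$ be symmetric, with $\|G\|_F\le\Lambda^{O(1)}$. We can minimize $\langle G,V\rangle$ over $V\in\mathcal K$ to within $\eta^3/8$ in $O(LD^\omega)$ operations.*

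**Proof.** Assume $G\ne0$. Start with $Z=G/\|G\|_F$ and repeat the Newton–Schulz step $Z\leftarrow Z(3I-Z^2)/2$. The map $z\mapsto z(3-z^2)/2$ is odd and preserves $[0,1]$. On $[0,1/2]$ it multiplies $z$ by at least $11/8$. On $[1/2,1]$ it multiplies $1-z$ by at most $5/8$.

Fix $0<\rho<1$. After $O(1+\log(1/\rho))$ steps, each eigenvalue $\lambda$ of $G$ and the corresponding eigenvalue $z$ of $Z$ satisfy $|\lambda|(1-|z|)\le\rho\|G\|_F$. The matrix
$$V=\tfrac{\kappa+\gamma}2I-\tfrac{\kappa-\gamma}2Z$$
lies in $\mathcal K$. The exact minimum is attained by replacing $Z$ with the sign of $G$, so the error is at most $\kappa D\rho\|G\|_F$. Take $\rho=\eta^3/(8\kappa D(1+\|G\|_F))$. ∎

The second lemma thins the core set. It combines [7] with volume sampling, which was used for D-optimal design in [21]. The decomposition of the sample is from [10].

**Lemma 5.2** *Let $X_1$ be a spanning set of at most $D\Lambda^{O(1)}$ indices. In $D^\omega\Lambda^{O(1)}$ operations and with high probability, we can find $w\ge0$ supported on at most $k=\lceil D/\gamma\rceil$ indices of $X_1$, with $|w|=D$ and $\log\det M(w)\ge v(X_1)-3\gamma D$.*

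**Proof.** By [7], $O(\gamma^{-1}\log(2|X_1|/D))$ exact leverage score computations on $X_1$ give weights $\bar w$ with $|\bar w|=D$ and $\ell_i(\bar w)\le1+\gamma$ on $X_1$. The matrix $M(\bar w)^{-1}/(1+\gamma)$ then satisfies the constraints of $X_1$. Hence $\log\det M(\bar w)\ge v(X_1)-\gamma D$.

For a multiset of $k$ indices, let $w$ be $D/k$ times its vector of multiplicities. If the indices are drawn independently from $\bar w/D$, the Cauchy–Binet formula gives
$$A:=\mathbb E\det M(w)=\det M(\bar w)\prod_{j<D}(1-j/k)\ge e^{-\gamma D}\det M(\bar w).$$
Now tilt this distribution by the density $\det M(w)/A$. Under the tilted distribution, the event $\det M(w)<e^{-\gamma D}A$ has probability at most $e^{-\gamma D}$. So the best of $O(L/\gamma)$ independent samples has the required determinant with high probability.

By Cauchy–Binet again, a tilted sample consists of two independent parts. One is $k-D$ independent draws from $\bar w/D$. The other is a $D$-element set $Y$ drawn with probability proportional to $\det\sum_{i\in Y}\bar w_iq_iq_i^T$. The set $Y$ is a determinantal point process with kernel $P_{ij}=\sqrt{\bar w_i\bar w_j}\,q_i^TM(\bar w)^{-1}q_j$.

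It can be sampled by block elimination [15, 20]. Split the indices into two halves, and sample the first half recursively with kernel $P_{11}$. Let $I'$ be the diagonal indicator matrix of the rejected indices. The outcome has probability $|\det(P_{11}-I')|>0$, and the conditional kernel on the second half is
$$P_{22}-P_{21}(P_{11}-I')^{-1}P_{12}.$$
Sample the second half recursively with this kernel. The whole recursion costs $O(|X_1|^\omega)=D^\omega\Lambda^{O(1)}$ operations. ∎
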